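\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}

\title{An Elementary Proof of the Finite-Sample Error Bound for Spectral Radius Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spectral radius of an unknown linear system can be estimated from noisy data by least squares.
Xu, Guo and Ferrari-Trecate gave a data-dependent error bound for this estimate.
Their proof rests on Elsner's spectral variation theorem and on the sharp tail bound for the norm of a Gaussian matrix.
We give a short proof that needs neither.
It consists of a telescoping inequality for the coordinates of an eigenvector and one scalar Chernoff bound.
The resulting constant is smaller and does not involve the input dimension.
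We also give direct proofs of the accompanying data-independent bound and stabilizability test.
\end{abstract}

\section{Introduction}
Whether a linear plant can be stabilized over a lossy channel depends on the spectral radius of its state matrix.
When this matrix is identified from data, a reliable decision requires a confidence interval for the spectral radius.
The main result of Xu, Guo and Ferrari-Trecate~\cite[Theorem~1]{XGF} provides one.
They use it to test stabilizability when both the plant and the channel are unknown, extending the work of Gatsis and Pappas~\cite{GP}.

The proof in~\cite{XGF}, which is the only one we know, combines two imported results.
The first is the confidence region of Dean et al.~\cite[Proposition~2.4]{Dean}.
Behind it lies the sharp tail bound for the largest singular value of a Gaussian matrix, whose standard proof uses Slepian's comparison inequality and Gaussian concentration of measure~\cite[Section~5.3.1]{Ver}.
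Covering arguments, as in~\cite{MT}, are more elementary but give larger constants.
The second is Elsner's theorem~\cite{Els}, which turns a bound on the matrix error into a bound on the eigenvalue error.
Refinements of that theorem have been obtained with model operators~\cite{MS}.

We show that no random matrix estimate is needed, because the two directions of error behave differently.
Underestimation of the spectral radius is controlled by the matrix error on one deterministic vector.
For overestimation in dimension $n$, the factor $2^{n-1}$ in the $n$th power of the target bound can be replaced by $n$.
This leaves enough room to measure the matrix error in the Frobenius norm.
A single weighted sum of squared Gaussian variables then controls both directions.
The only tools are Schur triangularization and Markov's inequality.

Section~\ref{sec:problem} fixes the setting.
Section~\ref{sec:dep} contains the whole proof of the main theorem.
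The other two theorems of~\cite{XGF} are treated in Sections~\ref{sec:indep} and~\ref{sec:test}.
Section~\ref{sec:examples} gives two examples concerning the hypotheses, and Section~\ref{sec:conclusion} concludes.

\textbf{Notation}:
We write $\rho(\cdot)$ for the spectral radius, $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $v^*$ for the conjugate transpose.
A \emph{dominant eigenvector} is a complex unit eigenvector for an eigenvalue of largest modulus.
Logarithms are natural, and $0^0=1$.

\section{Problem Formulation}\label{sec:problem}
The plant is
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t+w_t,
\end{equation}
with $x_t\in\mathbb{R}^n$, $u_t\in\mathbb{R}^p$, unknown $A$ and $B$, and i.i.d.\ noise $w_t\sim\mathcal N(0,\sigma_w^2I)$, $\sigma_w>0$.
We observe $M\ge n+p$ transitions
\[
x_+^{(l)}=Ax^{(l)}+Bu^{(l)}+w^{(l)},\qquad l=1,\dots,M.
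\]
Let $Z\in\mathbb{R}^{(n+p)\times M}$ have the regressors $(x^{(l)},u^{(l)})$ as columns, and let $W\in\mathbb{R}^{n\times M}$ have columns $w^{(l)}$.

We call the data \emph{independent} if the $w^{(l)}$ are i.i.d.\ $\mathcal N(0,\sigma_w^2I)$ and $W$ is independent of $Z$.
The law of $Z$ is arbitrary.
This covers the hypothesis of~\cite[Proposition~2.4]{Dean}, on which the proof in~\cite{XGF} depends.
The wording of~\cite{XGF} omits the independence of noise and regressors and admits consecutive samples of a trajectory.
In that generality the theorem is false, as Section~\ref{sec:examples} shows.

Put $\Phi=ZZ^\top$ and $E=[I_n,0]$.
If $\Phi$ is invertible, the least-squares estimate $(\hat A,\hat B)$ satisfies
\begin{equation}\label{eq:ls}
\Delta:=\hat A-A=WZ^\top\Phi^{-1}E^\top .
\end{equation}
Define $s=\sigma_w\lambda_{\max}^{1/2}(E\Phi^{-1}E^\top)$, with $s=+\infty$ if $\Phi$ is singular.
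Our task is to bound $|\rho(A)-\rho(\hat A)|$ in terms of the observable quantities $s$ and $\|\hat A\|$.

In the networked setting, packets are received independently with an unknown probability $q\in(0,1)$.
The condition to be tested, which is necessary for mean square stabilizability~\cite{Sch}, is
\begin{equation}\label{eq:stab}
\rho(A)<\varphi(q),\qquad \varphi(z):=(1-z)^{-1/2}\quad(z<1).
\end{equation}

\section{Finite-Sample Spectral Radius Estimation}

\subsection{Data-Dependent Error Bound}\label{sec:dep}
We need one probabilistic and one deterministic lemma.
The first is the classical Chernoff bound for a weighted chi-square variable (compare~\cite[Lemma~1]{LM}).

\begin{lemma}\label{lem:chi}
Let $g$ be a standard Gaussian vector.
Let $Q$ be a real quadratic form with $0\le Q(y)\le\|y\|^2$ for all $y$ and $\Ex Q(g)\le m$, where $m>0$.
Then, for $r\ge0$,
\[
\Pr\big(Q(g)>(\sqrt m+r)^2\big)\le e^{-r^2/2}.
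\]
\end{lemma}
\begin{proof}
After a rotation, $Q(g)=\sum_jc_jg_j^2$ with $c_j\in[0,1]$ and $\sum_jc_j\le m$.
For $\mu\in[0,1)$ we have $1-\mu c_j\ge(1-\mu)^{c_j}$, so
\[
\Ex e^{\mu Q(g)/2}=\prod_j(1-\mu c_j)^{-1/2}\le(1-\mu)^{-m/2}.
\]
Take $1-\mu=m/(\sqrt m+r)^2$.
Markov's inequality bounds the probability by
$(1+r/\sqrt m)^m e^{-r\sqrt m-r^2/2}\le e^{-r^2/2}$.
\end{proof}

The second lemma follows Henrici~\cite{Hen} in using the Schur form, and its conclusion has the same shape as his eigenvalue bound.
Here $\|\hat A\|$ takes the place of his departure from normality.

\begin{lemma}\label{lem:tel}
Let $A,\hat A$ be any $n\times n$ matrices, and let $v$ be a dominant eigenvector of $A$.
Put $\Delta=\hat A-A$, $a=\|\hat A\|$, $d=|\rho(A)-\rho(\hat A)|$ and
\[
\eta=\begin{cases}\|\Delta v\|&\text{if }\rho(\hat A)\le\rho(A),\\
\|\Delta\|&\text{if }\rho(\hat A)>\rho(A).\end{cases}
\]
Then
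\begin{equation}\label{eq:tel}
d\le a+\eta\qquad\text{and}\qquad d^n\le\eta\sum_{k=1}^{n}a^{k-1}d^{n-k}.
\end{equation}
\end{lemma}
\begin{proof}
In the first case let $S=\hat A$ and $\xi=v$.
In the second let $S=A$ and let $\xi$ be a dominant eigenvector of $\hat A$.
The eigenvalue $\lambda$ belonging to $\xi$ has modulus $\rho(S)+d$.
Choose an orthonormal basis of $\mathbb{C}^n$ in which $S$ is upper triangular.
Put $\tau_k=\|(\xi_k,\dots,\xi_n)\|$, so that $\tau_1=1$ and $\tau_{n+1}=0$.

Fix $k$ and split $\xi=y+z$, where $y$ keeps the first $k$ coordinates of $\xi$.
Then
\[
\lambda\xi=Sy+\hat Az+\zeta,
\]
with $\zeta=-\Delta v$ in the first case and $\zeta=\Delta y$ in the second.
In both cases $\|\zeta\|\le\eta$.
Now take the norm of coordinates $k,\dots,n$.
These coordinates of $Sy$ are $(S_{kk}\xi_k,0,\dots,0)$, and $\|z\|=\tau_{k+1}$.
Hence $|\lambda|\tau_k\le\rho(S)\tau_k+a\tau_{k+1}+\eta$, that is,
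\begin{equation}\label{eq:step}
d\,\tau_k-a\,\tau_{k+1}\le\eta .
\end{equation}
For $k=1$ this gives $d\le a+\eta$.
Finally, multiply~\eqref{eq:step} by $a^{k-1}d^{n-k}$ and sum over $k$.
The left side telescopes to $d^n$.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose the data are independent.
Let $\delta\in(0,1)$ and $f=s\big(\sqrt{3n}+\sqrt{2\log(1/\delta)}\big)$.
With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
|\rho(A)-\rho(\hat A)|\le\big(2\|\hat A\|+f\big)^{1-\frac1n}f^{\frac1n}.
\end{equation}
In particular, \eqref{eq:main} holds with $f$ replaced by the larger quantity
\[
f_1=s\big(\sqrt{n+p}+\sqrt n+\sqrt{2\log(1/\delta)}\big),
\]
which is~\cite[Theorem~1]{XGF}.
\end{theorem}
\begin{proof}
Condition on $Z$.
We may assume that $\Phi$ is invertible.
By~\eqref{eq:ls}, $\Delta=GK$, where $G=W/\sigma_w$ has independent standard Gaussian entries and $K=\sigma_wZ^\top\Phi^{-1}E^\top$ is fixed.
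Since $K^\top K=\sigma_w^2E\Phi^{-1}E^\top$, we have $\|K\|=s$.

Fix a dominant eigenvector $v$ of $A$ and set
\[
\theta=n/2^{n-1},\qquad R=\theta I+(1-\theta)vv^*.
\]
The Hermitian matrix $R$ has eigenvalues $1,\theta,\dots,\theta$.
As $n$ and $\binom n2$ are at most $2^{n-1}$, we have $\theta\le1$ and $(n-1)\theta\le2$.
Thus $\|R\|=1$ and $\|R\|_F^2\le3$.
It follows that
\[
\|GKR\|_F\le s\|G\|_F,\quad
\Ex\|GKR\|_F^2=n\|KR\|_F^2\le3ns^2.
\]
Apply Lemma~\ref{lem:chi} to $Q(G)=\|GKR\|_F^2/s^2$.
With probability at least $1-\delta$ we get $\|\Delta R\|_F\le f$.
Since $Rv=v$ and $\|R^{-1}\|=1/\theta$, this implies
\[
\|\Delta v\|\le f\qquad\text{and}\qquad\|\Delta\|\le f/\theta .
\]

Now use Lemma~\ref{lem:tel}.
If $\rho(\hat A)\le\rho(A)$, then $\eta\le f$ and $d\le a+f$, so
\[
d^n\le f\,(a+d)^{n-1}\le f\,(2a+f)^{n-1}.
\]
If $\rho(\hat A)>\rho(A)$, then $\eta\le f/\theta$ and $d\le\rho(\hat A)\le a$, so
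\[
d^n\le(f/\theta)\,na^{n-1}=f\,(2a)^{n-1}.
\]
In both cases~\eqref{eq:main} follows.
\end{proof}

\begin{remark}
The proof never establishes $\|\Delta\|\le f$, which is the step that requires random matrix theory in~\cite{XGF}.
That inequality can in fact fail with high probability.
If $\Phi$ is a multiple of the identity, then $\|\Delta\|/s\sim2\sqrt n$ as $n\to\infty$~\cite[Section~5.3.1]{Ver}, whereas $f/s\sim\sqrt{3n}$.
\end{remark}

\subsection{Data-Independent Error Bound}\label{sec:indep}
Run $N$ independent trajectories of~\eqref{eq:sys} from $x_0=0$, with i.i.d.\ inputs $u_t\sim\mathcal N(0,\sigma_u^2I)$, $\sigma_u>0$, independent of the noise.
From each trajectory keep the transition $(x_T,u_T,x_{T+1})$, where $T\ge1$.
These data are independent, and $x_T$ has covariance
\[
\Gamma=\sum_{t=0}^{T-1}A^t\big(\sigma_u^2BB^\top+\sigma_w^2I\big)(A^\top)^t .
\]
The next statement is~\cite[Theorem~2]{XGF} with one index corrected.
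The sum there runs up to $T$, and Section~\ref{sec:examples} shows that the correction is necessary.
The proof uses the familiar device of testing a matrix on a random vector (see, e.g.,~\cite{Dix}).

\begin{theorem}\label{thm:indep}
Let $\delta\in(0,1)$, $N\ge8(n+p)+16\log(4/\delta)$ and
\[
f_3=16\sigma_w\lambda_{\min}^{-1/2}(\Gamma)\sqrt{(n+2p)\log(36/\delta)/N}.
\]
With probability at least $1-\delta$,
\[
|\rho(A)-\rho(\hat A)|\le(2\|A\|+f_3)^{1-\frac1n}f_3^{\frac1n}.
\]
\end{theorem}
\begin{proof}
Lemma~\ref{lem:tel}, with $A$ and $\hat A$ exchanged, gives
$d^n\le\|\Delta\|(2\|A\|+\|\Delta\|)^{n-1}$.
So it suffices to show that $\Pr(\|\Delta\|>f_3)\le\delta$.

Write $Z=\mathrm{diag}(\Gamma^{1/2},\sigma_uI)H$ and $W=\sigma_wG$, where $G$ and $H$ are independent standard Gaussian matrices.
By~\eqref{eq:ls},
\[
Y:=\sigma_w^{-1}\Delta\Gamma^{1/2}=GH^\top(HH^\top)^{-1}E^\top .
\]
For a fixed unit vector $h$, the law of $Yh$ given $H$ is $\mathcal N(0,cI_n)$, where $c=h^\top E(HH^\top)^{-1}E^\top h$.
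By rotation invariance, $c$ has the law of $((HH^\top)^{-1})_{11}$.
This entry is the inverse squared distance from the first row of $H$ to the span of the other rows.
Hence $\|Yh\|^2$ has the law of a ratio $\chi_n^2/\chi_\nu^2$ of independent variables, with $\nu=N-n-p+1$.

Now let $h\sim\mathcal N(0,I_n)$ be independent of $Y$.
If $b$ is a top right singular vector of $Y$, then $\|Yh\|\ge\|Y\|\,|b^\top h|$, and $b^\top h$ is standard Gaussian given $Y$.
Take $k=n+\lceil\log(1/\delta)\rceil$.
The assumption on $N$ gives $\nu-2k\ge N/2$.
Comparing moments of order $2k$ yields
\begin{align*}
\Ex\|Y\|^{2k}
&\le\frac{\big(\Ex[(\chi_n^2)^k]\big)^2\;\Ex[(\chi_\nu^2)^{-k}]}{\Ex[(\chi_1^2)^k]}\\
&=\prod_{j=1}^k\frac{(n+2j-2)^2}{(2j-1)(\nu-2j)}\\
&\le\frac{(3k)^{2k}}{k!\,(N/2)^k}\le\Big(\frac{18ek}{N}\Big)^k .
\end{align*}
By Markov's inequality, $\|Y\|^2\le18e^2k/N$ except with probability at most $e^{-k}\le\delta$.
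Since $18e^2<16^2$ and $k\le n\log(36/\delta)$, this bound implies $\|\Delta\|\le f_3$.
\end{proof}

\section{Finite-Sample Stabilizability Test}\label{sec:test}
Write $\rho=\rho(A)$ and $\hat\rho=\rho(\hat A)$.
Suppose that $|\hat\rho-\rho|<\epsilon$ with probability at least $1-\delta$.
Let $\hat q$ be the fraction of packets received in $N_q$ trials.
The trials are independent of the plant data, as is implicit in~\cite{XGF}.
For $\delta_q\in(0,1)$ put $\beta=\sqrt{\log(2/\delta_q)/(2N_q)}$.
Hoeffding's inequality~\cite{Hoe} states that $|\hat q-q|\le\beta$ with probability at least $1-\delta_q$.

The test of~\cite{XGF} accepts~\eqref{eq:stab} if $\hat\rho+\epsilon<\varphi(\hat q-\beta)$.
It rejects~\eqref{eq:stab} if $\hat q+\beta<1$ and $\hat\rho-\epsilon>\varphi(\hat q+\beta)$.
Otherwise it gives no verdict.
The following is~\cite[Theorem~3]{XGF}, without the further hypothesis $2\beta<|1-q-\rho^{-2}|$ listed there.

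\begin{theorem}
Suppose that $2\beta<1-q$ and
\[
2\epsilon\le\max\{\varphi(q-2\beta)-\rho,\ \rho-\varphi(q+2\beta)\}.
\]
Then the test gives the correct verdict with probability at least $(1-\delta)(1-\delta_q)$.
\end{theorem}
\begin{proof}
With at least this probability, both $|\hat\rho-\rho|<\epsilon$ and
\[
q-2\beta\le\hat q-\beta\le q\le\hat q+\beta\le q+2\beta<1
\]
hold.
The function $\varphi$ is increasing.
If the first term attains the maximum, then
\[
\rho<\hat\rho+\epsilon<\rho+2\epsilon\le\varphi(\hat q-\beta)\le\varphi(q),
\]
so the test accepts and~\eqref{eq:stab} is true.
If the second term does, then
\[
\rho>\hat\rho-\epsilon>\rho-2\epsilon\ge\varphi(\hat q+\beta)\ge\varphi(q),
\]
so the test rejects and~\eqref{eq:stab} is false.
\end{proof}

\section{Examples}\label{sec:examples}
We first show that the independence of $W$ and $Z$ cannot be dropped from Theorem~\ref{thm:main}, even with the constant $f_1$ and an open-loop trajectory.
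The example is an instance of Nickell's bias in dynamic panels~\cite{Nic}, computed for a unit root in~\cite{HT}.

Take $n=1$, $A=1$, $B=0$, $\sigma_w=1$, and $M=7p$ consecutive transitions.
Divide them into $p$ blocks of seven, and let $u_t$ be the $j$th coordinate vector throughout block $j$.
Nonzero random amplitudes, one per block, would not change what follows.
If $\tilde x_t$ denotes $x_t$ minus its block average, then
\[
\hat A-1=\frac{\sum_t\tilde x_tw_t}{\sum_t\tilde x_t^2},\qquad
s^2=\frac1{\sum_t\tilde x_t^2}.
\]
The blocks contribute i.i.d.\ terms to these sums.
Over one block,
\begin{align*}
\Ex\sum_t\tilde x_tw_t&=-\frac17\sum_{i=1}^7(7-i)=-3,\\
\Ex\sum_t\tilde x_t^2&=\frac17\sum_{1\le i<j\le7}(j-i)=8 .
\end{align*}
Fix $\delta$ and let $p\to\infty$.
By the law of large numbers, the error $|\rho(A)-\rho(\hat A)|$ tends to $3/8$.
The bound, which equals $f_1$ when $n=1$, tends to $1/\sqrt8<3/8$.
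So it fails with probability tending to one.
We make no claim about whole trajectories driven by i.i.d.\ Gaussian inputs, which~\cite[Proposition~2.4]{Dean} does not cover either.

Next we justify the index in Theorem~\ref{thm:indep}.
Take $n=p=T=1$, $B=0$ and $\sigma_w=\sigma_u=1$.
Then $x_1=w_0$, so $\Delta$ does not depend on $A$ and is almost surely nonzero.
As $A\to\infty$, the estimation error tends to $|\Delta|$.
Summing up to $T$ would replace $\Gamma=1$ by $1+A^2$, and the bound would tend to zero.

\section{Conclusion}\label{sec:conclusion}
The data-dependent bound of~\cite{XGF} follows, with a smaller constant, from the recursion~\eqref{eq:step} and a chi-square tail bound.
The noise enters the proof only through the quadratic form $\|\Delta R\|_F^2$.
A tail bound for this form under another noise model would therefore give a corresponding confidence interval for the spectral radius.

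\end{document}
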